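\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dd}{\,\mathsf{d}}
\newcommand{\ii}{\mathrm{i}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\begin{document}

\title{Sharp Lower Bounds on Convergence to the Limit Distribution of Smooth $\chi^2$-Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Gaussian-smoothed $\chi^2$-divergence between an empirical measure and its population $P$ on $\R^d$, multiplied by the sample size $n$, has a limit distribution whenever its mean is finite. Under this condition, we ask how accurate the limit can be. We prove that a Kolmogorov error $O(n^{-a})$ forces $\E[e^{c\|X\|^2/\sigma^2}]<\infty$ for all $c<a$, where $X\sim P$ and $\sigma^2$ is the noise variance. Polynomial rates are thus possible only for sub-Gaussian data, and Gaussian data show that the constant is sharp for $a\le1$. For infinitely supported $P$, we find the exact set of rate exponents in $[0,1]$ that are compatible with a given tail parameter. In that class, the best exponent guaranteed by the sub-Gaussian condition of Goldfeld and Kato is $1/7$. For $d$-fold products of an infinitely supported law on the line, we also find the exact exponential order of the sample size at which the limit becomes valid as $d\to\infty$. With standard Gaussian data and noise it is about $26.8^d$, although the expected divergence vanishes once $n\gg2^d$. If the coordinates are not sub-Gaussian, no exponential sample size suffices.
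\end{abstract}

\section{Introduction}

A limit distribution turns a statistical divergence into a tool for inference, since it supplies critical values for tests and radii for confidence sets. Its practical worth depends on how many samples are needed before it describes the statistic. This paper studies that question for the $\chi^2$-divergence under Gaussian smoothing, both in fixed dimension and as the dimension grows.

Let $P_n$ be the empirical measure of $n$ independent draws from a distribution $P$ on $\R^d$, let $\cN_\sigma:=\cN(0,\sigma^2\mathrm{I}_d)$, and set
\[
T_n:=n\chi^2(P_n\ast\cN_\sigma\|P\ast\cN_\sigma).
\]
The mean of $T_n$ does not depend on $n$, and equals the $\chi^2$ mutual information across the Gaussian channel with input $P$ \cite{GGPW}. Goldfeld and Kato \cite{GK} showed that when this mean is finite, $T_n$ converges in distribution to the squared norm $T$ of a Gaussian process. They verified finiteness for $\beta$-sub-Gaussian $P$ with $\beta<\sigma/\sqrt2$. We ask how far their theorem can be made quantitative, that is, how small
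\[
\Delta_n(P):=\sup_{t\ge0}\big|\PP(T_n\le t)-\PP(T\le t)\big|
\]
can be. The mean of $T_n$ is assumed finite throughout this introduction.

Our first result is an obstruction that applies to every $P$. Let $s$ be the ratio of the tail variance of $P$ to the noise variance (Definition~\ref{def:tail}), so that $s=\beta^2/\sigma^2$ for $P=\cN_\beta$. We show that $\Delta_n(P)=O(n^{-a})$ is impossible for $a>1/(2s)$, and that no correction of the limit with uniformly exponential tails does better. In particular, the Berry--Esseen rate $n^{-1/2}$ requires $s\le1$. Gaussian data with $s\ge1/2$ attain the exponent $1/(2s)$. We then determine, for each $s$, all exponents in $[0,1]$ that occur among infinitely supported $P$. Finally, for products $P^{\otimes d}$ of an infinitely supported law on $\R$, we identify a threshold $R(P)$ such that the limit is valid when $d^{-1}\log n$ stays above it and fails when $d^{-1}\log n$ stays below it. This threshold is at least $s+1/2$ times the one at which the expected divergence becomes small, and the factor is asymptotically sharp for Gaussian data as $s\to\infty$.

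The closest works are \cite{GK} and its successors. Block, Jia, Polyanskiy and Rakhlin \cite{BJPR} proved that the mean of $T_n$ is finite for $\beta<\sigma$ and may be infinite for any $\beta>\sigma$. Sreekumar, Goldfeld and Kato \cite{SGK} extended the limit theory to other $f$-divergences, to two samples and to alternatives. We are not aware of an earlier study of $\Delta_n(P)$. General Hilbert space theory gives the rates $n^{-1/2}$ \cite{Yur} and $n^{-1}$ \cite{BG,GZ} under third and fourth moments of the summands, and gives approximations in growing dimension under more than four moments \cite{XZW}. Our upper bounds in fixed dimension rest on \cite{BG}. What is new here is a sharp account of which moments the summands of $T_n$ can have. It shows, for instance, that all of these moment assumptions fail for \emph{every} $P$ with $s>1$. The proof iterates an inequality for the Laplace transform, as in Herbst's argument and its variant in \cite{AS}. Our examples use rapidly separating atoms, as in \cite{GGPW,BJPR}. The transition in growing dimension has the mechanism known for sums of random exponentials \cite{BBM}.

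Taken together, the results show a cost of smoothing that the mean does not reveal. For $P=\cN_\beta$, the expected divergence is of order $1/n$ at every noise level. Yet for $\sigma=\beta/3$ the error of the limit distribution is $n^{-1/18+o(1)}$, already on the line. We treat only the $\chi^2$ part of \cite{GK}, and make no claim about total variation.

\textbf{Notation:} We write $\|\cdot\|$ for the Euclidean norm, $\varphi_\sigma$ for the density of $\cN_\sigma$, and $u\wedge v:=\min\{u,v\}$. The variables $X,X_1,X_2,\dots$ are independent with law $P$. As in \cite{GK}, $P$ is $\beta$-sub-Gaussian if $\E[e^{\alpha\cdot(X-\E[X])}]\le e^{\beta^2\|\alpha\|^2/2}$ for all $\alpha\in\R^d$. The letter $C$ denotes finite constants whose value may change between lines.

\section{Convergence Rate Results}

Let $p:=P\ast\varphi_\sigma$, $\cH:=L^2(P\ast\cN_\sigma)$, and $Z_x:=\varphi_\sigma(\cdot-x)/p-1$. Then $T_n=\|n^{-1/2}\sum_{i=1}^nZ_{X_i}\|_\cH^2$. Define
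\[
h(x):=1+\|Z_x\|_\cH^2=\int_{\R^d}\frac{\varphi_\sigma(y-x)^2}{p(y)}\dd y,\qquad M(q):=\E[h(X)^q].
\]
Since $M(1)-1=\int\Var_P(\varphi_\sigma(y-\cdot))/p(y)\dd y$, the hypothesis of \cite[Theorem 2]{GK} reads
\begin{equation}\label{eq:cond}
M(1)<\infty.
\end{equation}
Under \eqref{eq:cond}, that theorem gives $\E[T_n]=M(1)-1$ and $T_n\stackrel{d}{\to}T:=\|G\|_\cH^2$, where $G$ is centered Gaussian with the covariance of $Z_X$. If $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of this covariance, then $T$ has the law of $\sum_j\lambda_j\xi_j^2$ with independent standard normal $\xi_j$. We denote by $\cP_\sigma(\R^d)$ the class of distributions that satisfy \eqref{eq:cond} and whose support is an infinite set.

\subsection{Fixed Dimension}

\begin{definition}[Tail parameter]\label{def:tail}
With the convention $\inf\emptyset=\infty$, set
\[
s(P):=\inf\Big\{s>0:\ \E\big[e^{\|X\|^2/(2s\sigma^2)}\big]<\infty\Big\}.
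\]
\end{definition}

A $\beta$-sub-Gaussian $P$ has $s(P)\le\beta^2/\sigma^2$, with equality for $P=\cN_\beta$. Moreover, $s(P)$ is finite exactly when $P$ is sub-Gaussian with some parameter.

\begin{theorem}[Universal bound on the rate]\label{thm:barrier}
Let $P$ satisfy \eqref{eq:cond} and let $a>0$. If $\Delta_n(P)=O(n^{-a})$, then
\[
s(P)\le\frac1{2a}.
\]
The same conclusion holds if $\sup_{t\ge0}|\PP(T_n\le t)-F_n(t)|=O(n^{-a})$ for some functions $F_n$ satisfying $|1-F_n(t)|\le Ce^{-t/C}$, with $C$ independent of $n$ and $t$.
\end{theorem}

The second statement covers bounded shifts and rescalings of $T$, as well as finite asymptotic expansions whose terms have exponential tails. The main step in the proof is the following property of the Gaussian channel.

\begin{lemma}[Moments of $h$ force Gaussian tails]\label{lem:herbst}
If $M(q)<\infty$ for some $q>1$, then $s(P)\le\frac1{2(q-1)}$.
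\end{lemma}

We next describe all rates that occur. For $P\in\cP_\sigma(\R^d)$, define the rate exponent, capped at one, and the moment index by
\[
a(P):=\sup\{a\in[0,1]:\Delta_n(P)=O(n^{-a})\},\qquad q(P):=\sup\{q\ge1:M(q)<\infty\}.
\]
For $0<s<\infty$, let
\[
\overline a(s):=1\wedge\frac1{2s},\qquad
\underline a(s):=\begin{cases}
1,& s\le 1/4,\\[2pt]
\frac1{2s}-1,& 1/4\le s\le1/3,\\[3pt]
\frac{(1-s)^2}{4s-(1-s)^2},& 1/3\le s\le1,\\[3pt]
0,& s\ge1.
\end{cases}
\]

\begin{theorem}[Attainable exponents]\label{thm:range}
For every $d\ge1$ and $0<s<\infty$,
\[
\big\{a(P):\ P\in\cP_\sigma(\R^d),\ s(P)=s\big\}=[\underline a(s),\overline a(s)].
\]
Within $\cP_\sigma(\R^d)$, $s(P)=0$ implies $a(P)=1$, and $s(P)=\infty$ implies $a(P)=0$. Both cases occur.
\end{theorem}

The lower endpoint and the intermediate values come from the next two lemmas. For $s>0$, $v>1/2$ and $\theta\in[0,1]$, put
\[
b(\theta,v):=\frac{\theta(1+\theta)}{v(1+\theta)-\theta},\qquad
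\kappa(s,v):=\min_{0\le\theta\le1}\big\{1-\theta+s\,b(\theta,v)\big\}.
\]
The function $\kappa$ is continuous and takes values in $(0,1]$.

\begin{lemma}[Sufficient condition for moments of $h$]\label{lem:upper}
Let $0<s<\infty$ and $v>1/2$. Suppose that $s(P)\le s$ and that $p(y)\ge ce^{-\|y\|^2/(2v\sigma^2)}$ for some $c>0$ and all $y$. Then $M(q)<\infty$ for $0<q<1/\kappa(s,v)$.
\end{lemma}

\begin{lemma}[Extremal examples]\label{lem:example}
Let $0<s<\infty$ and $\max\{1,s\}\le v\le1+s$. There exists $P_{s,v}\in\cP_\sigma(\R^d)$ with $s(P_{s,v})=s$ and $q(P_{s,v})=1/\kappa(s,v)$. When $v=1$, it is $\sigma\sqrt s$-sub-Gaussian.
\end{lemma}

We record what these results say about two families considered in \cite{GK}.

\begin{corollary}[Sub-Gaussian and Gaussian data]\label{cor:fixed}
Let $d\ge1$.
\begin{enumerate}
\item[(i)] If $P$ has infinite support and is $\beta$-sub-Gaussian for some $\beta<\sigma/\sqrt2$, then $\Delta_n(P)=O(n^{-1/7})$. This statement is false with any larger exponent in place of $1/7$.
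\item[(ii)] For all $\beta>0$, $a(\cN_\beta)=\overline a(\beta^2/\sigma^2)$. If $\beta\ge\sigma/\sqrt2$, then $\Delta_n(\cN_\beta)=n^{-\sigma^2/(2\beta^2)+o(1)}$.
\end{enumerate}
\end{corollary}

The proof of (ii) also shows that, for $a\le1$, the constant $1/(2a)$ in Theorem~\ref{thm:barrier} cannot be lowered.

\subsection{Growing Dimension}

Now fix $P\in\cP_\sigma(\R)$ and sample from $P^{\otimes d}$. The symbols $M$ and $\lambda_j$ refer to the one-dimensional law $P$. The expected divergence in dimension $d$ is $(M(1)^d-1)/n$, so it becomes small when $d^{-1}\log n$ exceeds $\log M(1)$. The limit distribution has a different threshold. Set $V:=1+\sum_j\lambda_j^2$ and
\[
R(P):=\inf_{1<q\le2}\frac{\log M(q)-\frac q2\log V}{q-1},
\]
which may be infinite.

\begin{theorem}[Sample size threshold]\label{thm:dim}
Let $P\in\cP_\sigma(\R)$, and let $(n_d)$ be a sequence of sample sizes.
\begin{enumerate}
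\item[(i)] If $\liminf_d d^{-1}\log n_d>R(P)$, then $\Delta_{n_d}(P^{\otimes d})\to0$.
\item[(ii)] If $\limsup_d d^{-1}\log n_d<R(P)$, then $\liminf_d\Delta_{n_d}(P^{\otimes d})\ge1/2$. In addition, the total variation distance between the laws of $T_{n_d}$ and $T$ under $P^{\otimes d}$ tends to $1$.
\end{enumerate}
\end{theorem}

Combined with Lemma~\ref{lem:herbst}, this bounds the gap between the two thresholds from below.

\begin{corollary}[Universal bound on the threshold]\label{cor:dim}
Let $P\in\cP_\sigma(\R)$. Then $R(P)<\infty$ if and only if $a(P)>0$, and
\begin{equation}\label{eq:Rlower}
R(P)\ge\max\big\{1,\ s(P)+\tfrac12\big\}\log M(1).
\end{equation}
For $P=\cN(0,s\sigma^2)$ we have $M(1)=1+s$ and
\begin{equation}\label{eq:Rgauss}
R(P)=\inf_{0<u<1,\ u\le2s}\ \frac su\log\frac{1+2s}{1-u},
\end{equation}
and the ratio of the two sides of \eqref{eq:Rlower} tends to $1$ as $s\to\infty$.
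\end{corollary}

For $s=1$, the value of \eqref{eq:Rgauss} is the root $R>1$ of $R-1-\log R=\log3$. This gives $R\approx3.289$ and $e^R\approx26.8$, to be compared with $M(1)=2$.

\section{Proofs}

Rescaling $X$ by $1/\sigma$ leaves all the quantities above unchanged, so we take $\sigma=1$ and write $\varphi=\varphi_1$. Let $W\sim\cN(0,\mathrm{I}_d)$ be independent of $X$, and let $Y:=X+W$.

\subsection{Preliminaries}\label{sec:prelim}

Choosing $r$ with $\PP(\|X\|\le r)>0$, we see that every $P$ satisfies
\begin{equation}\label{eq:bulk}
p(y)\ge ce^{-(\|y\|+r)^2/2}
\end{equation}
for some $c>0$. Hence $h$ is finite everywhere. By the Cauchy--Schwarz inequality, every measurable $g\ge0$ satisfies
\begin{equation}\label{eq:CS}
\big(\E[g(x+W)]\big)^2\le h(x)\,\E[g(Y)^2].
\end{equation}

Assume \eqref{eq:cond}. For $f\in\cH$ we have $\E[\langle Z_X,f\rangle_\cH^2]=\Var(\E[f(Y)|X])\le\|f\|_\cH^2$. Thus
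\begin{equation}\label{eq:eig}
\lambda_1\le1,\qquad\sum_j\lambda_j^2\le\sum_j\lambda_j=M(1)-1.
\end{equation}
In particular, $\E[e^{T/4}]=\prod_j(1-\lambda_j/2)^{-1/2}<\infty$, so $\PP(T>t)\le Ce^{-t/4}$.

Infinite support is used in two ways. First, distinct translates of $\varphi$ are linearly independent, so $Z_X$ is not confined almost surely to a finite-dimensional space. Its covariance therefore has infinite rank, and Fact~\ref{fact:BG} in the Appendix yields
\begin{equation}\label{eq:BG}
\Delta_n(P)=O(n^{1-q})\quad\text{if }P\in\cP_\sigma(\R^d),\ 1\le q\le2,\ M(q)<\infty.
\end{equation}
Second, when $d=1$, the variable $h(X)$ is not almost surely constant. Indeed, $e^{x^2}h(x)$ is an everywhere finite Laplace transform, so $h$ is real analytic. Taking $g$ in \eqref{eq:CS} to be the indicator of $[x-1,x+1]$ shows that $h(x)\to\infty$ as $|x|\to\infty$. Each level set of $h$ is therefore finite.

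Lastly, for $P=\cN(0,s\mathrm{I}_d)$, a Gaussian integral gives
\begin{equation}\label{eq:hgauss}
h(x)=\left(\frac{(1+s)^2}{1+2s}\right)^{d/2}e^{\|x\|^2/(1+2s)}.
\end{equation}
In this case $M(q)<\infty$ exactly when $q<1+1/(2s)$.

\subsection{Proof of Theorem \ref{thm:barrier}}

Because $T$ has an exponential tail, it is enough to prove the second statement. We first show that
\begin{equation}\label{eq:jump}
\PP(T_n>t)\ge\frac n4\,\PP\big(h(X)>5nt\big),\qquad n\ge1,\quad t\ge2M(1).
\end{equation}
Let $u:=n\PP(\|Z_X\|_\cH^2>4nt)$, so that $u\le1/8$ by Markov's inequality. Each of the events
\[
A_i:=\Big\{\|Z_{X_i}\|_\cH^2>4nt,\ \ \Big\|\sum_{j\le n,\,j\ne i}Z_{X_j}\Big\|_\cH^2\le nt\Big\},\qquad 1\le i\le n,
\]
implies $T_n>t$. Independence and Markov's inequality give $\PP(A_i)\ge u/(2n)$ and $\PP(A_i\cap A_j)\le(u/n)^2$ for $i\ne j$. By Bonferroni's inequality, $\PP(T_n>t)\ge u/2-u^2/2\ge u/4$. Since $nt\ge1$, this proves \eqref{eq:jump}.

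Now take $t=C'\log n$, with $C'$ so large that $|1-F_n(t)|=O(n^{-a})$. The hypothesis and \eqref{eq:jump} give
\[
\PP\big(h(X)>5C'n\log n\big)=O(n^{-1-a}).
\]
By monotonicity, $\PP(h(X)>z)=O(z^{-q})$ as $z\to\infty$ for every $q<1+a$. Consequently,
\begin{equation}\label{eq:ratemoment}
M(q)<\infty\quad\text{for all }q<1+a.
\end{equation}
Apply Lemma~\ref{lem:herbst} and let $q\uparrow1+a$. \qed

\subsection{Proof of Lemma \ref{lem:herbst}}

\textbf{Step 1:} We show that $\E[e^{t\|X\|}]<\infty$ for every $t>0$. For $m>0$, the function $f(x):=\|x\|\wedge m$ is bounded and $1$-Lipschitz. Hence $g:=e^{tf/2}$ satisfies
\[
\E[g(x+W)]\ge e^{tf(x)/2}\,\E[e^{-t\|W\|/2}],\qquad\E[g(Y)^2]\le\E[e^{t\|W\|}]\,\E[e^{tf(X)}].
\]
By \eqref{eq:CS}, $e^{tf(x)}\le C_th(x)\E[e^{tf(X)}]$, where $C_t$ does not depend on $m$. Since $M(1)<\infty$, there is $r$ with $C_t\E[h(X);\|X\|>r]\le1/2$. Splitting at $\|X\|=r$ gives
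\[
\E[e^{tf(X)}]\le e^{tr}+\tfrac12\E[e^{tf(X)}].
\]
Thus $\E[e^{tf(X)}]\le2e^{tr}$, and we let $m\to\infty$.

\textbf{Step 2:} By Step 1, $\Lambda(\alpha):=\log\E[e^{\alpha\cdot X}]$ is finite and continuous on $\R^d$. For $g(y)=e^{\alpha\cdot y/2}$, inequality \eqref{eq:CS} becomes
\[
h(x)\ge\exp\big(\alpha\cdot x-\Lambda(\alpha)-\|\alpha\|^2/4\big).
\]
Raising this to the power $q$ and integrating with respect to $P$, we obtain
\begin{equation}\label{eq:rec}
\Lambda(q\alpha)\le q\Lambda(\alpha)+\frac q4\|\alpha\|^2+\log M(q).
\end{equation}
In terms of
\[
\Gamma(\alpha):=\Lambda(\alpha)-\frac{\|\alpha\|^2}{4(q-1)}+\frac{\log M(q)}{q-1},
\]
inequality \eqref{eq:rec} says that $\Gamma(q\alpha)\le q\Gamma(\alpha)$. Any $\alpha$ with $\|\alpha\|\ge1$ equals $q^k\alpha_0$ for an integer $k\ge0$ and some $\alpha_0$ with $1\le\|\alpha_0\|<q$. Then $\Gamma(\alpha)\le q^k\Gamma(\alpha_0)\le C\|\alpha\|$. It follows that
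\[
\Lambda(\alpha)\le\frac{\|\alpha\|^2}{4(q-1)}+C(1+\|\alpha\|),\qquad\alpha\in\R^d.
\]
Finally, Fubini's theorem gives $\E[e^{\|X\|^2/(2s)}]=\E[e^{\Lambda(W/\sqrt s)}]$. The right side is finite when $\frac1{4s(q-1)}<\frac12$, that is, when $s>\frac1{2(q-1)}$. \qed

\subsection{Proof of Theorem \ref{thm:range}}

By \eqref{eq:BG} and \eqref{eq:ratemoment}, every $P\in\cP_\sigma(\R^d)$ satisfies
\begin{equation}\label{eq:aq}
a(P)=1\wedge\big(q(P)-1\big).
\end{equation}
Let $s(P)=s\in(0,\infty)$. Theorem~\ref{thm:barrier} gives $a(P)\le\overline a(s)$. By \eqref{eq:bulk}, Lemma~\ref{lem:upper} applies with every $v\in(1/2,1)$. Letting $v\uparrow1$ gives $q(P)\ge1/\kappa(s,1)$. Now
\[
\kappa(s,1)=\min_{0\le\theta\le1}\{1-(1-s)\theta+s\theta^2\}=
\begin{cases}
2s,&s\le1/3,\\
1-\frac{(1-s)^2}{4s},&1/3\le s\le1,\\
1,&s\ge1,
\end{cases}
\]
so $\underline a(s)=1\wedge(1/\kappa(s,1)-1)$, and $a(P)\ge\underline a(s)$.

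Conversely, Lemma~\ref{lem:example} and \eqref{eq:aq} give $a(P_{s,v})=1\wedge(1/\kappa(s,v)-1)$, a continuous function of $v\in[\max\{1,s\},1+s]$. Its value at the left endpoint is $\underline a(s)$. For $s\le1$ this was just computed, and for $s\ge1$ it holds because $s\,b(\theta,s)\ge\theta$, so that $\kappa(s,s)=1$. At the right endpoint, the choice $\theta=1$ gives $\kappa(s,1+s)\le2s/(1+2s)$, so the value is at least $\overline a(s)$. Every point of $[\underline a(s),\overline a(s)]$ is therefore attained.

If $s(P)=0$, then $q(P)\ge1/\kappa(s,1)$ for all $s>0$, so $a(P)=1$. The uniform law on a ball is an example. If $s(P)=\infty$, then $a(P)=0$ by Theorem~\ref{thm:barrier}. For an example, let $\mu_j:=\cN(0,j\mathrm{I}_d)$ and take $P$ proportional to $\mu_1+\sum_{j\ge2}\epsilon_j\mu_j$, where $0<\epsilon_j\le2^{-j}$. Then $s(P)=\infty$ and
\[
M(1)=\int\frac{P\ast\varphi^2}{P\ast\varphi}\dd y\le\int\frac{\mu_1\ast\varphi^2}{\mu_1\ast\varphi}\dd y+\sum_{j\ge2}\int\frac{\epsilon_j\,\mu_j\ast\varphi^2}{\mu_1\ast\varphi+\epsilon_j\,\mu_j\ast\varphi}\dd y.
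\]
The $j$th integrand is dominated by $(\mu_j\ast\varphi^2)/(\mu_j\ast\varphi)$, which is integrable by \eqref{eq:hgauss}, and it tends to zero with $\epsilon_j$. We may thus choose $\epsilon_j$ so that the $j$th integral is at most $2^{-j}$. \qed

\subsection{Proof of Lemma \ref{lem:upper}}

Following an idea of \cite{BJPR}, we bound $p$ from below both globally and through the mass near $x$. For $\theta\in[0,1]$, put $\eta_\theta:=1+\theta-\theta/v$ and $u_\theta:=(1+\theta)/\eta_\theta$. Since $v>1/2$, $\eta_\theta$ is bounded away from zero and $u_\theta$ is bounded. Completing the square gives
\begin{equation}\label{eq:square}
\frac{\theta}{2v}\|y\|^2-\frac{1+\theta}2\|y-x\|^2=\frac{b(\theta,v)}2\|x\|^2-\frac{\eta_\theta}2\|y-u_\theta x\|^2.
\end{equation}
Let $m(x):=\PP(\|X-x\|\le1)$, and suppose $m(x)>0$. Then $p(y)\ge(2\pi)^{-d/2}m(x)e^{-(\|y-x\|+1)^2/2}$. Take the geometric mean of this bound, with weight $1-\theta$, and the assumed bound, with weight $\theta$. This gives
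\[
\frac{\varphi(y-x)^2}{p(y)}\le Cm(x)^{\theta-1}\exp\left(\frac{\theta}{2v}\|y\|^2-\frac{1+\theta}2\|y-x\|^2+\|y-x\|\right).
\]
Use \eqref{eq:square} and $\|y-x\|\le\|y-u_\theta x\|+C\|x\|$, and integrate over $y$. We obtain
\begin{equation}\label{eq:hupper}
h(x)\le m(x)^{\theta-1}\exp\left(\frac{b(\theta,v)}2\|x\|^2+C\|x\|+C\right),
\end{equation}
with $C$ independent of $x$ and $\theta$.

Given $0<q<1/\kappa(s,v)$, choose $\theta$ and $s'>s$ such that $\delta:=1-q(1-\theta+s'b(\theta,v))>0$. In particular, $1-q(1-\theta)>0$. Partition $\R^d$ into congruent cubes $Q$ of diameter one, and let $r_Q$ be the distance from $Q$ to the origin. For $x\in Q$ we have $m(x)\ge P(Q)$, and $s'>s(P)$ gives $P(Q)\le Ce^{-r_Q^2/(2s')}$. Therefore
\[
M(q)\le C\sum_QP(Q)^{1-q(1-\theta)}e^{qb(\theta,v)r_Q^2/2+Cr_Q}\le C\sum_Qe^{-\delta r_Q^2/(2s')+Cr_Q},
\]
and the last sum is finite. \qed

\subsection{Proof of Lemma \ref{lem:example}}

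Fix a unit vector $\mathbf e$, and set
\[
r_k:=k!,\qquad w_k:=\exp\left(-\Big(1+\frac1k\Big)\frac{r_k^2}{2s}\right).
\]
Choose $k_0\ge2$ with $\sum_{k\ge k_0}2e^{-r_k^2/(2sk)}\le1/2$, and define
\[
P=P_{s,v}:=w\,\cN\big(0,(v-1)\mathrm{I}_d\big)+\sum_{k\ge k_0}w_k\big(\delta_{r_k\mathbf e}+\delta_{-r_k\mathbf e}\big).
\]
Here $w\ge1/2$ makes the total mass one, and the Gaussian part is $\delta_0$ if $v=1$. The support is infinite, and $s(P)=s$ because $v-1\le s$. Also $p\ge\varphi_{\sqrt v}/2$, so Lemma~\ref{lem:upper} and \eqref{eq:hupper} apply.

\textbf{Step 1:} We check \eqref{eq:cond}, which Lemma~\ref{lem:upper} does not provide when $\kappa(s,v)=1$. With $\theta=1$, \eqref{eq:hupper} gives $h(x)\le\exp(\|x\|^2/(2v-1)+C\|x\|+C)$. This is integrable against the Gaussian part. For the $k$th pair of atoms, take $\theta=1/(2k)$. Since $v\ge\max\{1,s\}$, we have $b(\theta,v)\le\theta(1+\theta)/s$, and hence
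\[
w_kh(\pm r_k\mathbf e)\le w_k^\theta\exp\left(\frac{\theta(1+\theta)r_k^2}{2s}+Cr_k+C\right)=\exp\left(-\frac{r_k^2}{8sk^2}+Cr_k+C\right).
\]
These terms are summable. Thus $P\in\cP_\sigma(\R^d)$, and $q(P)\ge1/\kappa(s,v)$ by Lemma~\ref{lem:upper}.

\textbf{Step 2:} We prove the reverse inequality. Fix $u\in[1,2]$, let $k\to\infty$, and bound $p(y)$ uniformly over $\|y-ur_k\mathbf e\|\le1$. Since $r_{k-1}=o(r_k)$ and $v\ge1$, the Gaussian part and the atoms of index below $k$ contribute at most $\exp(-r_k^2u^2/(2v)+o(r_k^2))$. The two atoms of index $k$ contribute at most $\exp(-r_k^2[1/(2s)+(u-1)^2/2]+o(r_k^2))$. The remaining atoms have total mass at most $e^{-r_{k+1}^2/(2s)}$, which is negligible in comparison. Restricting the integral that defines $h$ to this ball gives $h(r_k\mathbf e)\ge\exp(r_k^2(f(u)+o(1)))$, where
\[
f(u):=\min\left\{\frac{u^2}{2v},\ \frac1{2s}+\frac{(u-1)^2}2\right\}-(u-1)^2
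=\min_{0\le\theta\le1}\left[\frac{1-\theta}{2s}+\frac{\theta u^2}{2v}-\frac{1+\theta}2(u-1)^2\right].
\]
The expression in square brackets is affine in $\theta$. By \eqref{eq:square}, it is concave in $u$ and is maximized at $u_\theta$, which lies in $[1,2]$ because $v\ge1$. The minimax theorem yields
\[
\max_{1\le u\le2}f(u)=\min_{0\le\theta\le1}\left[\frac{1-\theta}{2s}+\frac{b(\theta,v)}2\right]=\frac{\kappa(s,v)}{2s}.
\]
So for $q>1/\kappa(s,v)$,
\[
M(q)\ge w_kh(r_k\mathbf e)^q\ge\exp\left(\frac{r_k^2}{2s}\big(q\kappa(s,v)-1+o(1)\big)\right)\to\infty.
\]

\textbf{Step 3:} Let $v=1$. For integers $j\ge1$ we have $r^{2j}e^{-r^2/(2s)}\le(2sj/e)^j$ and $(2j)!/j!\ge\exp(\int_j^{2j}\log z\dd z)=(4j/e)^j$. Comparing Taylor coefficients in $t$ gives
\[
e^{-r^2/(2s)}\big(\cosh(tr)-1\big)\le e^{st^2/2}-1.
\]
By the choice of $k_0$, it follows that $\E[e^{\alpha\cdot X}]=1+\sum_k2w_k(\cosh(r_k\,\alpha\cdot\mathbf e)-1)\le e^{s\|\alpha\|^2/2}$. As $\E[X]=0$, $P$ is $\sqrt s$-sub-Gaussian. \qed

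\subsection{Proof of Corollary \ref{cor:fixed}}

In (i), Condition \eqref{eq:cond} holds by \cite[Lemma 2]{GK}, and $s(P)<1/2$. The function $\underline a$ is continuous, equals $1$ up to $s=1/4$, and decreases strictly on $[1/4,1]$, with $\underline a(1/2)=1/7$. Theorem~\ref{thm:range} thus gives $a(P)>1/7$. On the other hand, the laws $P_{s,1}$ with $s<1/2$ satisfy the hypothesis of (i), and $a(P_{s,1})=\underline a(s)\to1/7$ as $s\uparrow1/2$.

For (ii), put $s=\beta^2$. By \eqref{eq:BG} and \eqref{eq:hgauss}, $\Delta_n(\cN_\beta)=O(n^{-a})$ whenever $0<a\le1$ and $a<1/(2s)$. Together with Theorem~\ref{thm:barrier}, this identifies $a(\cN_\beta)$ and gives the upper bound. Formula \eqref{eq:hgauss} also gives $\PP(h(X)>z)=z^{-1-1/(2s)+o(1)}$. Taking $t=8\log n$ in \eqref{eq:jump}, we get
\[
\Delta_n(\cN_\beta)\ge\PP(T_n>t)-\PP(T>t)\ge n^{-1/(2s)+o(1)}-Cn^{-2}.
\]
For $s\ge1/2$ the last term is negligible. \qed

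\subsection{Proof of Theorem \ref{thm:dim}}

Write $n=n_d$. In this proof $h$, $M$ and $V$ refer to $P$, while $T_n$, $T$ and $\cH$ refer to $P^{\otimes d}$. Let $Z_1,\dots,Z_n$ be the summands of $T_n$, and let $\Sigma$ be their covariance. Since $1+\langle Z_x,Z_{x'}\rangle_\cH$ factorizes over coordinates, $H_i:=1+\|Z_i\|_\cH^2$ is a product of $d$ independent copies of $h(X)$, and
\[
\E[T]=M(1)^d-1,\qquad\tau^2:=\operatorname{tr}\Sigma^2=\E[\langle Z_1,Z_2\rangle_\cH^2]=V^d-1,\qquad\Var(T)=2\tau^2.
\]
By \eqref{eq:eig}, $1<V\le M(1)$ and $\|\Sigma\|_{\mathrm{op}}\le1$.

\textbf{Part (i):} Since $\|\Sigma\|_{\mathrm{op}}/\tau\to0$, Lyapunov's theorem gives $(T-\E[T])/\tau\stackrel d\to\cN(0,2)$. This limit is continuous, so it suffices to prove that
\begin{equation}\label{eq:cf}
\E[e^{\ii tT_n/\tau}]-\E[e^{\ii tT/\tau}]\to0\quad\text{for each }t\in\R.
\end{equation}
By hypothesis, there is $q\in(1,2]$ for which
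\[
L:=n^{1-q}\tau^{-q}M(q)^d\to0.
\]

We use Lindeberg's replacement method (cf.\ \cite{XZW}). Let $G_1,\dots,G_n$ be centered Gaussian with covariance $\Sigma$, independent of each other and of the sample. Fix $i$, put $S:=\sum_{j<i}Z_j+\sum_{j>i}G_j$, and let $U$ be either $Z_i$ or $G_i$. Then
\[
\frac{\|S+U\|_\cH^2}{n\tau}=\frac{\|S\|_\cH^2}{n\tau}+A+B,\qquad A:=\frac{2\langle S,U\rangle_\cH}{n\tau},\quad B:=\frac{\|U\|_\cH^2}{n\tau}.
\]
We have $n\E[A^2]\le4$. For both choices of $U$ we also have $n\E[B^q]\le3L$, because $\E\|G_i\|_\cH^{2q}\le3(\E\|G_i\|_\cH^2)^q\le3\E\|Z_i\|_\cH^{2q}$.

Given $U$, the variable $A$ is a sum of independent centered terms $A_j$, $j\ne i$. They satisfy $A_j^2\le4B_jB$, where $B_j$ is defined like $B$ from the $j$th summand of $S$. Moreover, $\E[A^2|U]\le4B\|\Sigma\|_{\mathrm{op}}/\tau\le4B$. Fact~\ref{fact:ros}, applied conditionally on $U$, gives
\[
n\E[|A|^{2q}]\le Cn\E[B^q]\Big(1+\sum_{j\ne i}\E[B_j^q]\Big)\le C(L+L^2).
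\]

Write $e^{\ii t(A+B)}=1+\ii tA-t^2A^2/2+\ii tB+\mathcal R$. Then
\[
\mathcal R=\big(e^{\ii tA}-1-\ii tA+t^2A^2/2\big)+e^{\ii tA}\big(e^{\ii tB}-1-\ii tB\big)+\ii tB\big(e^{\ii tA}-1\big),
\]
so $|\mathcal R|\le C_t[A^2\wedge|A|^3+B\wedge B^2+B(1\wedge|A|)]$. For $\delta\in(0,1)$,
\[
A^2\wedge|A|^3\le\delta A^2+\delta^{-2}|A|^{2q},\qquad B(1\wedge|A|)\le\delta A^2+\delta^{-1}(B\wedge B^2),\qquad B\wedge B^2\le B^q.
\]
Hence $n\E|\mathcal R|\le C_t(\delta+\delta^{-2}(L+L^2))$, with $C_t$ independent of $d$. The conditional expectation of $1+\ii tA-t^2A^2/2+\ii tB$ given $S$ is the same for the two choices of $U$. Summing over $i$, the difference in \eqref{eq:cf} has modulus at most $C_t(\delta+\delta^{-2}(L+L^2))$. Let $d\to\infty$ and then $\delta\to0$.

\textbf{Part (ii):} Passing to subsequences, we may assume that $d^{-1}\log n\to\rho\in[0,R(P))$. Decompose
\[
T_n-\E[T]=D-M(1)^d+J,\qquad D:=\frac1n\sum_{i=1}^nH_i,\quad J:=\frac1n\sum_{i\ne j}\langle Z_i,Z_j\rangle_\cH,
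\]
and note that $\E[J^2]\le2\tau^2$. We will show that
\begin{equation}\label{eq:miss}
\PP\big(|D-M(1)^d|\le2c\tau\big)\to0\quad\text{for every }c>0.
\end{equation}
Given \eqref{eq:miss}, Chebyshev's inequality yields
\[
\PP\big(|T-\E[T]|\le c\tau\big)-\PP\big(|T_n-\E[T]|\le c\tau\big)\ge1-4/c^2-o(1).
\]
The left side is at most $2\Delta_n(P^{\otimes d})$, and also at most the total variation distance. Both claims follow on letting $c\to\infty$.

Let $\psi(q):=\log M(q)$ for $q\in\R$. This function is convex and lower semicontinuous. Let $\widetilde P$ have density $h/M(1)$ with respect to $P$, and let $\mu:=\int\log h\dd\widetilde P\in[0,\infty]$. Since $h(X)$ is not constant, strict convexity of $z\log z$ gives $\mu>\psi(1)$. We prove \eqref{eq:miss} in two cases.

\emph{Case 1: $\mu>\rho+\psi(1)$.} Here the sample misses the values that carry the mean of $H_1$, as in importance sampling \cite{CD}. Let $\widetilde\E$ denote expectation when the coordinates have law $\widetilde P$. Then
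\[
\E\left[1\wedge\frac D{M(1)^d}\right]\le n\E\left[1\wedge\frac{H_1}{nM(1)^d}\right]=\widetilde\E\left[\frac{nM(1)^d}{H_1}\wedge1\right]\to0,
\]
because $d^{-1}\log H_1\to\mu$ in probability under $\widetilde P^{\otimes d}$. Thus $D/M(1)^d\to0$ in probability. As $\tau\le M(1)^{d/2}=o(M(1)^d)$, we get \eqref{eq:miss}.

\emph{Case 2: $\mu\le\rho+\psi(1)$.} Here $\rho>0$, and we show that $D$ is spread over a scale much larger than $\tau$. Put $\gamma:=\rho+\frac12\log V$ and
\[
g(q):=\rho+\psi(q)-q\gamma=\psi(q)-\frac q2\log V-(q-1)\rho.
\]
We have $g(0)=\rho>0$, and $g>0$ on $(1,2]$ because $\rho<R(P)$. For $0<q\le1$, Jensen's inequality under $\widetilde P$ gives
\[
\psi(q)\ge\psi(1)-(1-q)\mu\ge q\psi(1)-(1-q)\rho,
\]
so $g(q)\ge q(\psi(1)-\frac12\log V)>0$. By lower semicontinuity, $\min_{[0,2]}g>0$.

Let $\ell:=4cn\tau=e^{\gamma d+o(d)}$, and let $\psi^*$ be the Legendre transform of $\psi$. Applying Fact~\ref{fact:cramer} to $\log H_1$, we obtain
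\[
\liminf_d\frac1d\log\E\left[1\wedge\frac{H_1^2}{\ell^2}\right]\ge\sup_{x:\,\psi^*(x)<\infty}\ \min_{0\le q\le2}\big\{q(x-\gamma)-\psi^*(x)\big\}=\min_{0\le q\le2}\big\{\psi(q)-q\gamma\big\}.
\]
The equality follows from Sion's minimax theorem and $\psi^{**}=\psi$, since the expression is affine in $q$ and is concave and upper semicontinuous in $x$. As $\min_{[0,2]}g>0$, we conclude that
\begin{equation}\label{eq:spread}
n\E\big[1\wedge(H_1^2/\ell^2)\big]\to\infty.
\end{equation}

The variable $\log H_2$ is a sum of $d$ independent copies of a nonconstant variable. By Fact~\ref{fact:esseen}, $\sup_{z>0}\PP(z/2\le H_2\le2z)\le1/2$ for large $d$. So, given $H_1$, we have $|H_1-H_2|\ge H_1/2$ with probability at least $1/2$, whence
\[
\E\big[1\wedge((H_1-H_2)^2/\ell^2)\big]\ge\tfrac18\E\big[1\wedge(H_1^2/\ell^2)\big].
\]
By \eqref{eq:spread} and a second application of Fact~\ref{fact:esseen}, the probability that $nD=\sum_iH_i$ falls in an interval of length $\ell$ tends to zero, uniformly over such intervals. This gives \eqref{eq:miss}. \qed

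\subsection{Proof of Corollary \ref{cor:dim}}

By definition, $R(P)<\infty$ exactly when $q(P)>1$, so the first claim follows from \eqref{eq:aq}. Let $q\in(1,2]$ satisfy $M(q)<\infty$. Since $M(q)\ge M(1)^q$ and $V\le M(1)$,
\[
\frac{\log M(q)-\frac q2\log V}{q-1}\ge\left(\frac12+\frac1{2(q-1)}\right)\log M(1).
\]
Lemma~\ref{lem:herbst} and $q\le2$ give $\frac1{2(q-1)}\ge\max\{\frac12,s(P)\}$, which proves \eqref{eq:Rlower}.

For $P=\cN(0,s)$, Mehler's formula gives $\lambda_j=(s/(1+s))^j$, $j\ge1$, so $V=(1+s)^2/(1+2s)$. By \eqref{eq:hgauss},
\[
M(q)=V^{q/2}\left(1-\frac{2qs}{1+2s}\right)^{-1/2},\qquad q<1+\frac1{2s}.
\]
This yields $M(1)=1+s$, and the substitution $u=2s(q-1)$ yields \eqref{eq:Rgauss}. As $s\to\infty$, the choice $u=1-1/\log s$ shows that $R(P)\le(1+o(1))s\log s$. The right side of \eqref{eq:Rlower} is also $(1+o(1))s\log s$. \qed

\appendices
\section{Results on Sums of Independent Variables}

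We state the external results in the forms used above.

\begin{fact}[Bentkus and G\"otze {\cite[Theorem 1.3]{BG}}]\label{fact:BG}
Let $Z_1,Z_2,\dots$ be independent and identically distributed (i.i.d.) centered vectors in a separable Hilbert space, with $m:=\E\|Z_1\|^2<\infty$ and covariance of infinite rank. Let $G$ be centered Gaussian with the same covariance. Then
\[
\sup_t\left|\PP\Big(\Big\|n^{-1/2}\sum_{i=1}^nZ_i\Big\|^2\le t\Big)-\PP(\|G\|^2\le t)\right|\le C\,\E\left[\frac{\|Z_1\|^2}m\wedge\frac{\|Z_1\|^4}{m^2n}\right],
\]
where $C$ depends only on the covariance.
\end{fact}

This is inequality (2.21) in the restatement \cite[Theorem 2.1]{GZ}, for the identity quadratic form and zero shift, in which case the Edgeworth term vanishes. The nondegeneracy hypothesis there holds because the first $13$ eigenvectors lie in the support of $G$. For $1\le q\le2$, the expectation is at most $n^{1-q}m^{-q}\E\|Z_1\|^{2q}$.

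In the remaining statements the variables $\zeta_i$ are real and independent.

\begin{fact}[Rosenthal \cite{Ros}]\label{fact:ros}
If the $\zeta_i$ are centered and $1\le q\le2$, then, for a universal constant $C$,
\[
\E\Big|\sum_i\zeta_i\Big|^{2q}\le C\Big(\sum_i\E[\zeta_i^2]\Big)^q+C\sum_i\E|\zeta_i|^{2q}.
\]
\end{fact}

\begin{fact}[Cram\'er's lower bound {\cite[Theorem 2.2.3]{DZ}}]\label{fact:cramer}
Let the $\zeta_i$ be i.i.d., and set $\psi^*(x):=\sup_{q\in\R}\{qx-\log\E[e^{q\zeta_1}]\}$. For all $x\in\R$ and $\epsilon>0$,
\[
\liminf_d\frac1d\log\PP\Big(\Big|\frac1d\sum_{i=1}^d\zeta_i-x\Big|<\epsilon\Big)\ge-\psi^*(x).
\]
\end{fact}

\begin{fact}[Esseen \cite{Ess}]\label{fact:esseen}
If the $\zeta_i$ are i.i.d.\ and $\ell>0$, then, for a universal constant $C$,
\[
\sup_x\PP\Big(x\le\sum_{i=1}^n\zeta_i\le x+\ell\Big)\le C\Big(n\E\big[1\wedge((\zeta_1-\zeta_2)^2/\ell^2)\big]\Big)^{-1/2}.
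\]
\end{fact}

\end{document}
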